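# n-Channel Asymmetric Gaussian Multiple-Description Quantization: The Weighted Rate Loss in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate that an optimal $K$-description vector quantizer of dimension $L$ loses relative to the rate-distortion limit. The source is memoryless Gaussian. The expected squared error is constrained at the $K$ side receivers and at the central receiver, and the central constraint is assumed active. No high-resolution assumption is made. For weights $1=\alpha_1\ge\dots\ge\alpha_K$ bounded away from zero, and $\alpha_{K+1}=0$, the least weighted sum of description lengths exceeds the limit by
$$\sum_{k=1}^K\alpha_k\log\big(1+(\alpha_k-\alpha_{k+1})\sqrt L\big)+O(1)$$
nats per vector, for both fixed-length and entropy coding. The space-filling loss $\frac12\log L$ is therefore paid once for each distinct weight. For two descriptions with nondegenerate distortions we obtain the entire rate region to within a bounded number of nats. The sum-rate loss is $\frac12\log L$ inside the dominant face and rises to $\log L$ at its corners.

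## I. Introduction

A multiple-description quantizer represents a source vector by $K$ indices. Each index alone gives a coarse reconstruction, and all of them together give a fine one. For the Gaussian source, the rates achievable as the dimension $L$ tends to infinity are known for two descriptions [1], [2]. For $K$ descriptions with side and central receivers, the sum rate was found in [3] and the rate region in [4].

In finite dimension the literature gives the performance of particular designs. Lattice quantizers with index assignments were constructed for two channels in [5], [6], and for $K$ asymmetric channels by Østergaard, Heusdens and Jensen [7]. A main observation of [7] is that, at high resolution, rate can be moved between descriptions within certain limits without affecting performance.

The natural unit for comparing designs is the space-filling loss of one quantizer, about $\frac12\log L$ nats per vector. The index-assignment design analyzed in [8] loses at least two units. Successive quantization loses $K$ units at a corner of the region and $2K-1$ units with source splitting [9], [10]. The two-channel Delta-Sigma design loses two [10]. These analyses do not tell which losses are necessary, or whether the answer depends on the bit distribution.

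For one description, the logarithmic redundancy under expected distortion is well understood [11]–[13]. The redundancy of successive refinement was considered in [14]. Recent finite-dimensional results for two Gaussian descriptions [15] concern a different criterion, the excess-distortion probability.

In this paper we optimize over all quantizers of dimension $L$, for a Gaussian source and fixed side and central distortions with an active central constraint.

- Theorem V.1 gives the least weighted sum of rates to within a constant, uniformly over weights with bounded ratios. Descriptions share one space-filling loss when their weights differ by $O(L^{-1/2})$. For fixed distinct weights, all $K$ losses are unavoidable.
- Theorem V.2 gives the whole region for two descriptions with nondegenerate distortions. The freedom of bit distribution observed in [7] holds for optimal quantizers, but it ends at a distance of order $\sqrt L$ nats from the corners.

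The auxiliary noises in our lower bound come from Ozarow [1] and Chen [4], and the first-order rates are Chen's. The construction refines the second-moment covering argument of [2], [16]. The new ingredients are a volume bound for nested cells (Proposition IV.1) and a matching choice of $K$-tuples (Proposition III.1).

## II. Preliminaries

### A. Quantizers and cost

Let $X\sim\mathcal N(0,I_L)$ and $K\ge2$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $[k]=\{1,\dots,k\}$. We call the sets $[k]$ *prefixes*.

A quantizer consists of discrete functions $M_1,\dots,M_K$ of $X$, side reconstructions $Y_k(M_k)$, and a central reconstruction $Y_c(M_{[K]})$. It is *feasible* if
$$E|X-Y_k|^2\le Ld_k\quad(k\in[K]),\qquad E|X-Y_c|^2\le Ld_c .$$
We assume that all distortions lie in $(0,1)$ and that
$$\frac1{d_c}-1>\sum_{k=1}^K\Big(\frac1{d_k}-1\Big).\tag{1}$$
This is the usual condition for the central constraint to be active [3].

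Fix $a>0$. After renumbering the descriptions, the weights satisfy
$$1=\alpha_1\ge\dots\ge\alpha_K\ge a .\tag{2}$$
Put $\alpha_{K+1}=0$ and
$$\varepsilon_k=\alpha_k-\alpha_{k+1},\qquad b_k=\log(1+\varepsilon_k\sqrt L).$$
Let $J_L(\alpha)$ be the infimum of $\sum_k\alpha_kH(M_k)$ over feasible quantizers. Let $J_L^*(\alpha)$ be the same infimum with $H(M_k)$ replaced by the logarithm of the number of values of $M_k$. Thus $J_L\le J_L^*$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$, $a$ and the distortions. They may change from line to line.

### B. Rate and distortion performance

Let $U_0,\dots,U_K$ be jointly Gaussian scalars with correlation matrix $\Sigma$, where $U_0$ has unit variance and represents the source. For nonempty $S\subseteq[K]$, let $\Sigma_S$ be the submatrix indexed by $\{0\}\cup S$, and set
$$e(S)=\operatorname{Var}(U_0\mid U_S),\qquad \phi(S)=-\tfrac12\log\det\Sigma_S=\sum_{k\in S}I(U_k;U_0,U_{S\cap[k-1]}).$$

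We need an explicit form of the optimal test channel of [4]. Write $g_\gamma(\delta)=(1-\delta)/(1+\gamma\delta)$.

**Lemma II.1.** There are numbers $C\ge\gamma_1\ge\dots\ge\gamma_K\ge0$, $1=\delta_0>\dots>\delta_K=d_c$, and $d_k'\in[d_c,d_k]$ such that
$$g_{\gamma_k}(\delta_k)=g_{\gamma_k}(\delta_{k-1})+g_{\gamma_k}(d_k'),\qquad k\le K,\tag{3}$$
$$\alpha_{k+1}(\gamma_k+1/\delta_k)=\alpha_k(\gamma_{k+1}+1/\delta_k),\qquad k<K,\tag{4}$$
and $d_k'=d_k$ whenever $\gamma_k>0$.

*Proof.* Take $d_k'=d_k$, and read (3) and (4) as a recursion started from $\gamma_1$. It makes $\gamma_k$ nonincreasing and $\delta_k$ strictly decreasing in $k$.

As $\gamma_1\to\infty$, induction gives $\gamma_k\to\infty$ and $1/\delta_k-1\to\sum_{j\le k}(1/d_j-1)$, uniformly under (2). By (1), the recursion is therefore well defined, with $\gamma_K>0$ and $\delta_K>d_c$, for all $\gamma_1\ge C$.

Decrease $\gamma_1$ until one of these two inequalities becomes an equality. If $\delta_K=d_c$ we are done. Otherwise $\gamma_K=0$, and (3) reads $\delta_K=\delta_{K-1}+d_K'-1$. We then lower $d_K'$ to $1+d_c-\delta_{K-1}$. ∎

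As $\alpha$ ranges over (2), these solutions lie in a compact set on which the $\delta_k$ remain distinct. Define
$$r_k=\frac12\log\frac{(1+\gamma_k)(\gamma_k+1/\delta_k)}{(1+\gamma_kd_k)(\gamma_k+1/\delta_{k-1})},\qquad R(\alpha)=\sum_k\alpha_kr_k .\tag{5}$$

**Lemma II.2.** Let $u_k=1-d_k'$ and $\theta_k=\gamma_k/(1+\gamma_k)$. The covariances
$$\operatorname{Var}U_k=\operatorname{Cov}(U_0,U_k)=u_k,\qquad \operatorname{Cov}(U_j,U_k)=\theta_ku_ju_k\quad(1\le j<k)$$
define a nonsingular Gaussian vector with $e(\{k\})=d_k'$ and $e([k])=\delta_k$. Moreover $\phi(S)\le\sum_{k\in S}r_k$, with equality exactly when $S$ is a prefix.

*Proof.* We add the variables one at a time, the case $k=1$ being immediate. For $k\ge2$ put
$$V=E[U_0\mid U_{[k-1]}],\qquad v=1-\delta_{k-1},\qquad u=u_k,\qquad \theta=\theta_k.$$
For $1\le j<k$ we have $\operatorname{Cov}(U_j,V)=u_j$, so $\operatorname{Cov}(U_j,U_k)=\theta u\operatorname{Cov}(U_j,V)$. Hence $\operatorname{Cov}(V,U_k)=\theta uv$. Also, any combination of $U_1,\dots,U_{k-1}$ that is uncorrelated with $V$ is uncorrelated with both $U_0$ and $U_k$.

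The pair $(V,U_k)$ is nonsingular and explains the variance
$$v'=\frac{u+v-2\theta uv}{1-\theta^2uv}$$
of $U_0$. This number satisfies
$$\frac{v'}{1-\theta v'}=\frac{v}{1-\theta v}+\frac{u}{1-\theta u}.$$
Since $g_{\gamma_k}(1-v)=(1-\theta)v/(1-\theta v)$, equation (3) gives $v'=1-\delta_k<1$. This proves positive definiteness and the formulas for $e$.

Let $Z=\sqrt{\gamma_k}\,U_0+N$, with $N$ independent and standard Gaussian. The prescribed covariances make $U_k$ and $U_{[k-1]}$ independent given $Z$. Therefore
$$I(U_k;U_0,U_{[k-1]})=I(U_k;Z)+I(U_k;U_0\mid U_{[k-1]},Z)=r_k .$$
This gives the inequality for $\phi(S)$, with equality for prefixes.

If $S$ is not a prefix, choose $j<k$ with $j\notin S$ and $k\in S$. The gap is at least $I(U_k;U_j\mid U_0,U_{S\cap[k-1]})$. Given $U_0$, all off-diagonal covariances are negative, being equal to $-(1-\theta_k)u_ju_k$. Conditioning on a further variable subtracts a positive number from each remaining off-diagonal entry. They thus stay negative, and the gap is positive. ∎

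By compactness, these gaps are at least $c$, uniformly in $\alpha$.

## III. Construction of K-tuples

The encoder will label the direction of $X$ by a $K$-tuple of codewords. For each prefix $[k]$, a parameter $w_k$ sets how much the log-likelihood of the first $k$ codewords may fluctuate. A wide window costs rate on that prefix, but saves rate on all longer prefixes.

**Proposition III.1.** Let $\mathcal S$ be a compact set of positive definite correlation matrices with $\Sigma_{0k}>0$ for all $k$. There are $C$ and $L_0$, depending only on $\mathcal S$, with the following property. Let $L\ge L_0$, $\Sigma\in\mathcal S$ and $w_1,\dots,w_K\in[1,\sqrt L]$. Suppose the positive numbers $n_i$ satisfy
$$\sum_{i\le k}\log n_i\ge L\phi([k])+w_k+\sum_{i\le k}\log\frac{\sqrt L}{w_i}\qquad\text{for all }k,\tag{6}$$
$$\sum_{i\in S}\log n_i\ge L\phi(S)+L^{2/3}\qquad\text{for all other nonempty }S.\tag{7}$$
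Then there is a quantizer in which $M_i$ takes at most $Cn_i$ values, and every nonempty set $S$ of descriptions yields a reconstruction with $E|X-Y_S|^2\le Le(S)$.

The proof occupies the rest of this section. Constants depend only on $\mathcal S$.

### A. Cost functional

Put $\bar X=X/|X|$. Codewords $\lambda_i$ are unit vectors. Receiver $S$ outputs
$$Y_S=\sqrt L\sum_{i\in S}a_{S,i}\lambda_i,$$
where the $a_{S,i}$ are the regression coefficients of $U_0$ on the standardized variables $U_S$.

Fix a probability vector $(\beta_S)$. The cost of a $K$-tuple is
$$Q=\sum_S\beta_S\big(|\sqrt L\,\bar X-Y_S|^2-Le(S)\big).$$
It is an affine function of the Gram matrix $\Gamma$ of $(\bar X,\lambda_1,\dots,\lambda_K)$, and it vanishes at $\Gamma=\Sigma$.

Choose a constant $B$ with $B\phi(S)\ge2K$ for all nonempty $S$. For $j\in[L]$, put $\tau_j=B\log j/L$ and define $G$ by
$$\Gamma=(1-\tau_j)\Sigma+\tau_jI+G/\sqrt L .$$
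The matrix $G$ is symmetric with zero diagonal. There is a linear form $h$ such that
$$Q\le\sqrt L\,h(G)+C\log j .\tag{8}$$

Let $\ell_S(G)=\frac12\operatorname{tr}(\Sigma_S^{-1}G_S)$. Since $U_k$ is correlated with $U_0$, one of the entries $G_{0k},\dots,G_{k-1,k}$ has a coefficient of modulus at least $c$ in $\ell_{[k]}$. For each $k$, replace that coordinate by $\ell_{[k]}$. This change of variables is bounded and has bounded inverse. It is block triangular, so the new coordinates of the first $k$ columns parametrize $G_{[k]}$.

Let $\mathcal T$ be the box in which $|\ell_{[k]}|\le w_k/\sqrt L$ for every $k$ and all remaining coordinates lie in $[-1,1]$. A tuple is *$j$-admissible* if $G\in\mathcal T$ and $h(G)\le0$. By symmetry, these conditions retain at least half of $\mathcal T$.

Under the uniform law on the retained set, $G$ is bounded. The density of $G_{[k]}$ is at most $C\prod_{i\le k}(\sqrt L/w_i)$, and the density of any $G_S$ is at most $CL^{K/2}$.

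### B. Existence of admissible tuples

The off-diagonal Gram entries of $m\le L$ independent uniform unit vectors have density $c_{L,m}(\det\Gamma)^{(L-m-1)/2}$ [17, Ch. 5]. For fixed $m$, the normalizing constant is of order $L^{m(m-1)/4}$. Its order cancels the Jacobian of the passage from $\Gamma$ to $G$.

Expand $\log\det$ to first order in $G$. By concavity,
$$\log\det\big((1-\tau_j)\Sigma_S+\tau_jI\big)\ge(1-\tau_j)\log\det\Sigma_S.$$
Hence, for independent uniform codewords, the density of $G_S$ on the projection of $\mathcal T$ is at least
$$c\,j^{2K}\exp\big(-L\phi(S)-\sqrt L\,|\ell_S(G)|\big).\tag{9}$$

Let $f$ be the likelihood ratio of the uniform law on the retained set with respect to the law of $G$ under independent codewords. By rotation invariance, $f_S=E[f\mid\bar X,\lambda_S]$ is the corresponding ratio for $G_S$.

For a prefix we have $\sqrt L|\ell_{[k]}|\le w_k$ and use (6). For other sets we have $\sqrt L|\ell_S|\le C\sqrt L$ and use (7). In both cases (9) gives
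$$\sup f_S\le Cj^{-2K}\prod_{i\in S}n_i\qquad(S\neq\emptyset).\tag{10}$$

Draw $\lceil n_i/j^2\rceil$ independent uniform codewords for description $i$. Let $N$ be the average of $f$ over all resulting tuples, so $EN=1$.

Two tuples whose indices agree exactly on $S$ have $E[ff']=Ef_S^2\le\sup f_S$, where $f_\emptyset=1$. The fraction of such pairs is at most $\prod_{i\in S}j^2/n_i$. Thus (10) gives $EN^2\le C$, and
$$P(\text{a $j$-admissible tuple exists})\ge\frac{(EN)^2}{EN^2}\ge c .\tag{11}$$
By rotation invariance, this holds conditionally on every value of $\bar X$.

### C. Expected distortion

Draw these codebooks independently for $j=1,\dots,L$ and take their unions. Description $i$ then has at most $2n_i+L\le3n_i$ codewords.

The encoder uses a $j$-admissible tuple from the $j$th codebooks, for the least possible $j$. If none exists, it uses an arbitrary tuple. By (11), the least $j$ has a geometric tail. Since $Q\le CL$ always, (8) gives
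$$EQ\le C\sum_{j\ge1}(1-c)^{j-1}\log j+CL(1-c)^L\le C .$$

Fix a realization of the codebooks with this property. The encoder depends only on $\bar X$, which is independent of $|X|$. Since $0\le\sqrt L-E|X|\le L^{-1/2}$,
$$E|X-Y_S|^2-E|\sqrt L\,\bar X-Y_S|^2=2(\sqrt L-E|X|)\,E[\bar X^TY_S]\le C .$$

For every $\beta$ we have thus found a quantizer whose excess distortions $E|X-Y_S|^2-Le(S)$ have $\beta$-average at most $C$. By the minimax theorem and Carathéodory's theorem, a mixture of at most $2^K$ such quantizers has every excess at most $C+1$.

The law of $X$ is atomless. The mixture can therefore be realized by a deterministic partition of $\mathbb R^L$ that preserves these finitely many expectations [18]. We include the number of the selected quantizer in each description, which multiplies the sizes by at most $2^K$.

It remains to remove the bounded excess. The argument is uniform on a compact neighborhood of $\mathcal S$. Apply it after multiplying all correlations $\Sigma_{0k}$ by $1+t/L$, with $t$ constant. Then $1-e(S)$ is multiplied by $(1+t/L)^2$, so $Le(S)$ falls by at least $ct$. Each $L\phi(S)$ changes by at most $Ct$, which is covered by replacing $n_i$ with $e^{Ct}n_i$. A sufficiently large $t$ proves Proposition III.1. ∎

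## IV. Finite-dimensional analysis

We now bound the performance of arbitrary quantizers. Proposition IV.1 concerns nested cells, and Proposition IV.2 reduces the multiple-description problem to it.

The idea is geometric. If a prefix of the descriptions is nearly optimal, it confines the source to a thin spherical shell. A cell of a longer prefix then lies essentially in an intersection of such shells. Each shell costs a factor of order $\sqrt L$ in volume.

Let $Z$ be side information such that, given $Z$, the source has law $\mathcal N(m_0,I/P_0)$. Fix $0<P_0<P_1<\dots<P_K$. Let $m_k=E[X\mid M_{[k]},Z]$, and let $\mathcal N_k$ be the density of $\mathcal N(m_k,I/P_k)$. Define
$$\rho_k=\log\frac{p(X\mid M_{[k]},Z)}{\mathcal N_k(X)},\qquad D_k=E\rho_k\ge0 .\tag{12}$$

**Proposition IV.1.** Let $K\ge1$, let $\varepsilon_k\ge0$ satisfy $\sum_k\varepsilon_k\le1$, and put $b_k=\log(1+\varepsilon_k\sqrt L)$. For all discrete functions $M_1,\dots,M_K$ of $X$,
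$$\sum_{k=1}^K\varepsilon_k\Big(D_k-\tfrac12\log L-\sum_{j<k}b_j\Big)\ge-C .\tag{13}$$
The constant depends only on $K$ and $(P_k)$, and is uniform on compact sets of such sequences.

*Proof.* We may assume that $L$ is large and that $\sum_k\varepsilon_kD_k\le K\log(1+\sqrt L)$, since otherwise (13) is immediate. Let $T=\{k:\varepsilon_k\sqrt L\ge1\}$. Terms with $k\notin T$ contribute at least $-C$. For $k\in T$ we have
$$D_k\le C\sqrt L\log L .\tag{14}$$
Put $T_k=T\cap[k]$ and
$$\eta_k=\rho_k-\tfrac12\log L-\sum_{j<k}b_j .$$
We must show that $\sum_{k\in T}\varepsilon_kE\eta_k\ge-C$.

*Step 1: the centers are in general position.* Fix a small $\kappa>0$, and let $j\in T\cup\{0\}$. Consider the event that
$$\big||X-m_j|^2-L/P_j\big|>\kappa L,$$
or that, for some $i<j$,
$$|(X-m_j)^T(m_j-m_i)|>\kappa\sqrt L\,|m_j-m_i| .$$
If $X$ were drawn from $\mathcal N_j$ given $(M_{[j]},Z)$, this event would have probability at most $e^{-cL}$. By data processing for divergence, its true probability is at most $(D_j+\log2)/(cL)$, where $D_0=0$.

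Outside these events, expanding $|X-m_i|^2$ about $m_j$ gives
$$\Big|\frac{|m_j-m_i|^2}{L}-\Big(\frac1{P_i}-\frac1{P_j}\Big)\Big|\le C_1\kappa,\tag{15}$$
with $C_1$ independent of $\kappa$. Let $\mathcal E_k$ be the event that (15) holds for all $i<j$ in $T_k\cup\{0\}$. It is determined by $(M_{[k]},Z)$, and (14) gives
$$P(\mathcal E_k^c)\le C\log L/\sqrt L .\tag{16}$$

On $\mathcal E_k$, the Gram matrix of the vectors $(m_j-m_0)/\sqrt L$, $j\in T_k$, is within $O(\kappa)$ of the matrix $(1/P_0-1/P_{\min(i,j)})$. The latter is the covariance of Brownian motion at distinct positive times. For small fixed $\kappa$, the Gram matrix therefore has least eigenvalue at least $c$.

*Step 2: a joint density bound.* Fix $k\in T$, put $s=|T_k|$, and condition on a value of $(M_{[k]},Z)$ in $\mathcal E_k$. On the corresponding cell, for every $j\le k$,
$$p(x\mid M_{[j]},Z)=p(x\mid Z)/P(M_{[j]}\mid Z).$$
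Hence $\rho_j$ agrees there with a quadratic function
$$q_j(x)=\tfrac12(P_j-P_0)|x-o_j|^2+\text{const},\qquad o_j=m_0+\frac{P_j}{P_j-P_0}(m_j-m_0).$$

Draw $x$ from $\mathcal N_k$. The $s-1$ differences $|x-o_j|^2-|x-o_k|^2$, $j\in T_k\setminus\{k\}$, are affine in $x$. By Step 1 their covariance matrix is at least $cLI$. Their joint density is thus at most $CL^{-(s-1)/2}$.

These differences depend only on the projection of $x-m_k$ onto the span of the vectors $m_j-m_0$, $j\in T_k$. Given that projection, $|x-o_k|^2$ is a constant plus $\chi^2_{L-s}/P_k$, whose density is at most $C/\sqrt L$. A linear change of variables now shows that $(q_j(x))_{j\in T_k}$ has density at most $CL^{-s/2}$.

The true conditional density of $X$ is $e^{q_k}\mathcal N_k$ on the cell and zero elsewhere. Also, $e^{b_j}\le2\varepsilon_j\sqrt L$ for $j\in T$, and $e^{b_j}\le2$ otherwise. It follows that, on $\mathcal E_k$, the conditional density of $(\eta_j)_{j\in T_k}$ at a point $y$ is at most
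$$C\,e^{y_k}\prod_{j\in T,\,j<k}\varepsilon_j .\tag{17}$$

*Step 3: lower tails.* Put $V_k=\frac12\sum_{j\in T,\,j<k}\varepsilon_j|\eta_j|$. Integrating (17), first in $y_k$, gives
$$P(\mathcal E_k,\ \eta_k<-u-V_k)\le Ce^{-u}\prod_{j\in T,\,j<k}\int_{\mathbb R}\varepsilon_je^{-\varepsilon_j|y|/2}\,dy\le Ce^{-u}.$$
Writing $\eta^-=\max(-\eta,0)$, we obtain $E[\eta_k^-;\mathcal E_k]\le C+EV_k$.

Since $Ee^{-\rho_k}\le1$, we have $E\rho_k^-\le1$. By (16), therefore,
$$E[\eta_k^-;\mathcal E_k^c]\le1+C(\log L)^2/\sqrt L\le C.$$
The sum $V=\sum_{j\in T}\varepsilon_jE|\eta_j|$ is finite by (14), and we have shown that $E\eta_k^-\le C+V/2$. Consequently
$$\sum_{k\in T}\varepsilon_kE\eta_k=V-2\sum_{k\in T}\varepsilon_kE\eta_k^-\ge-2C .\qquad∎$$

For the reduction, let $W_\gamma$ be a standard Brownian motion in $\mathbb R^L$, independent of $X$, and put $Z_\gamma=\gamma X+W_\gamma$. Then $Z_\gamma$ is a sufficient statistic for $X$ given the path up to time $\gamma$. Given $Z_\gamma$, the source is Gaussian with covariance $I/(1+\gamma)$.

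**Proposition IV.2.** Take the parameters of Lemma II.1, and define $D_k$ by (12) with $Z=Z_{\gamma_1}$ and $P_k=\gamma_1+1/\delta_k$. Every feasible quantizer satisfies
$$\sum_k\alpha_kH(M_k)\ge LR(\alpha)+\sum_k\varepsilon_kD_k .$$

*Proof.* We may assume the entropies are finite. Put $p_k=1/\delta_k$ and
$$F_k(\gamma)=H(M_{[k]}\mid Z_\gamma)-\frac L2\log\frac{p_k+\gamma}{1+\gamma},\qquad F_0=0 .$$
The side constraint and the Gaussian maximum-entropy bound give
$$I(M_k;Z_\gamma)\ge\frac L2\log\frac{1+\gamma}{1+\gamma d_k}.$$
By (5),
$$H(M_k)\ge I(M_k;Z_{\gamma_k})+H(M_k\mid M_{[k-1]},Z_{\gamma_k})\ge Lr_k+F_k(\gamma_k)-F_{k-1}(\gamma_k).$$
Summing with weights gives
$$\sum_k\alpha_kH(M_k)-LR(\alpha)\ge\sum_k\Big[\varepsilon_kF_k(\gamma_k)+\alpha_{k+1}\big(F_k(\gamma_k)-F_k(\gamma_{k+1})\big)\Big],\tag{18}$$
where the second term is absent for $k=K$.

Fix $k$, and abbreviate $p=p_k$ and $\gamma=\gamma_k$. Let
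$$v(s)=E\big|X-E[X\mid M_{[k]},Z_s]\big|^2,\qquad \xi=(p+\gamma)v(\gamma)-L .$$
Let $\tilde D_k$ be the divergence (12) formed with $Z_\gamma$ and precision $p+\gamma$. The identity $H(M_{[k]}\mid Z_\gamma)=h(X\mid Z_\gamma)-h(X\mid M_{[k]},Z_\gamma)$ gives
$$F_k(\gamma)=\tilde D_k-\xi/2 .\tag{19}$$

For $s<\gamma$, estimate $X$ by
$$\frac{(p+s)E[X\mid M_{[k]},Z_s]+Z_\gamma-Z_s}{p+\gamma}.$$
The error of this estimate shows that $(p+\gamma)^2v(\gamma)\le(p+s)^2v(s)+L(\gamma-s)$. Equivalently,
$$v(s)-\frac L{p+s}\ge\frac{p+\gamma}{(p+s)^2}\,\xi .\tag{20}$$

For $k=K$, take $s=0$. The central constraint gives $v(0)\le L/p$, so $\xi\le0$. By (19), the last bracket of (18) is at least $\varepsilon_K\tilde D_K$.

For $k<K$, we use the I-MMSE identity [19], which states that $\frac{d}{ds}I(X;Z_s\mid M_{[k]})=v(s)/2$. Since
$$H(M_{[k]}\mid Z_s)=H(M_{[k]})-I(X;Z_s)+I(X;Z_s\mid M_{[k]}),$$
we get $F_k'(s)=\frac12\big(v(s)-L/(p+s)\big)$. Integrating (20) and using (4),
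$$\alpha_{k+1}\big(F_k(\gamma_k)-F_k(\gamma_{k+1})\big)\ge\alpha_{k+1}\,\frac{\gamma_k-\gamma_{k+1}}{p+\gamma_{k+1}}\,\frac\xi2=\varepsilon_k\frac\xi2 .$$
This cancels the term in $\xi$ from (19). Every bracket of (18) is thus at least $\varepsilon_k\tilde D_k$.

It remains to show that $\tilde D_k\ge D_k$. Given $(M_{[k]},Z_{\gamma_k})$, pass both the true law of $X$ and its Gaussian reference through the channel producing $Z_{\gamma_1}-Z_{\gamma_k}$. By the chain rule, the average divergence between the two posteriors is at most $\tilde D_k$. The true posterior is $p(x\mid M_{[k]},Z_{\gamma_1})$. The reference posterior is Gaussian with precision $p_k+\gamma_1$, and centering it at the true mean can only decrease the divergence. ∎

## V. Optimal quantizers

We first combine the two bounds, and then determine the possible bit distributions for two descriptions.

**Theorem V.1.** Assume (1). There is a constant $C$, depending only on $K$, $a$ and the distortions, such that for every $L\ge1$ and all weights satisfying (2),
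$$\Big|J_L(\alpha)-LR(\alpha)-\sum_{k=1}^K\alpha_k\log\big(1+(\alpha_k-\alpha_{k+1})\sqrt L\big)\Big|\le C .$$
The same holds for $J_L^*(\alpha)$.

*Proof.* Bounded values of $L$ are absorbed into $C$. Propositions IV.1 and IV.2 give
$$J_L(\alpha)-LR(\alpha)\ge\sum_k\big(\tfrac12\varepsilon_k\log L+\alpha_{k+1}b_k\big)-C\ge\sum_k\alpha_kb_k-C,$$
because $b_k\le\frac12\log L+\log2$.

For the upper bound, take the test channel of Lemma II.2. Put $w_0=0$, $w_k=\min(\sqrt L,1/\varepsilon_k)$, and
$$\log n_k=Lr_k+\log(\sqrt L/w_k)+w_k-w_{k-1}.$$
Condition (6) holds with equality. Condition (7) holds for large $L$, since $\sum_{k\in S}r_k\ge\phi(S)+c$ when $S$ is not a prefix. Proposition III.1 gives
$$J_L^*(\alpha)\le LR(\alpha)+\sum_k\alpha_k\log(\sqrt L/w_k)+\sum_k\varepsilon_kw_k+C .$$
Finally, $\log(\sqrt L/w_k)\le b_k$ and $\varepsilon_kw_k\le1$. ∎

Now let $K=2$, and assume the nondegenerate case
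$$d_1+d_2-1<d_c<(1/d_1+1/d_2-1)^{-1}.\tag{21}$$
Then (3) forces $\gamma_2>0$, so $d_i'=d_i$. The equation for $\gamma_2$ is symmetric in $d_1,d_2$ and does not involve $\alpha$. Its solution is unique, because $v'$ in the proof of Lemma II.2 is strictly decreasing in $\theta$. One test channel therefore serves for all weights.

Write $R_i^\circ=\frac12\log(1/d_i)$, and let $R_s=\phi(\{1,2\})$, which is Ozarow's sum rate. Lemma II.2 gives
$$R_s>R_1^\circ+R_2^\circ,\qquad R(1,1-\varepsilon)=\varepsilon R_1^\circ+(1-\varepsilon)R_s .$$

**Theorem V.2.** Assume (21). For budgets $B_1,B_2$ in nats per vector, put
$$A=\min_{i=1,2}\big(B_i-LR_i^\circ-\tfrac12\log L\big),\qquad \Psi=\tfrac12\log L+\log\Big(1+\frac{\sqrt L}{1+A^+}\Big),$$
where $A^+=\max(A,0)$. There is a constant $C$, depending only on the distortions, such that the following hold for every $L$.

1. If a feasible quantizer has $H(M_i)\le B_i$ for $i=1,2$, then $A\ge-C$ and $B_1+B_2\ge LR_s+\Psi-C$.
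2. If $A\ge0$ and $B_1+B_2\ge LR_s+\Psi$, then there is a feasible quantizer in which $M_i$ takes at most $e^{B_i+C}$ values.

*Proof.* By symmetry, let the minimum defining $A$ occur at $i=1$.

For the first claim, use (12) with one description, no side information and $P_1=1/d_1$. The side constraint gives $H(M_1)\ge LR_1^\circ+D_1$, as in (19). Proposition IV.1 then yields $A\ge-C$.

Next apply Theorem V.1 with weights $(1,1-\varepsilon)$, where $\varepsilon=1/(2+A^+)\le\frac12$. This gives
$$(1-\varepsilon)(B_1+B_2-LR_s)\ge\log(1+\varepsilon\sqrt L)+\tfrac{1-\varepsilon}2\log L-\varepsilon\big(A+\tfrac12\log L\big)-C .$$
Here $\varepsilon A\le1$ and
$$\tfrac\varepsilon2\log L\le\varepsilon\log(1+\varepsilon\sqrt L)+\varepsilon\log(1/\varepsilon).$$
Division by $1-\varepsilon$ proves the first claim.

For the second claim we may assume $L$ is large. Take $\log n_i=B_i+1$, $w_1=\min(\sqrt L,1+A)$ and $w_2=1$. The two hypotheses give (6) for $k=1$ and $k=2$, respectively. Moreover
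$$B_2-LR_2^\circ\ge\tfrac12L(R_s-R_1^\circ-R_2^\circ),$$
which gives (7) for $S=\{2\}$. Proposition III.1 completes the proof. ∎

## VI. Results

For two descriptions, Theorem V.2 shows how the loss depends on the distance $A$ from the nearest corner.

| Distance $A$ (nats) | Least sum-rate loss, up to $O(1)$ |
|---|---|
| bounded | $\log L$ |
| $L^\beta$, $0<\beta<\frac12$ | $(1-\beta)\log L$ |
| at least $\sqrt L$ | $\frac12\log L$ |

The bit distribution is thus free, at bounded cost, exactly while both descriptions exceed their single-description requirements by at least order $\sqrt L$ nats.

For $K$ descriptions and fixed weights, the loss in Theorem V.1 is $\frac12\log L$ times the sum of the distinct values among the $\alpha_k$, up to a bounded term. When all weights differ, this is the weighted loss of $K$ separate quantizers. No joint design can then improve the coefficient of $\log L$ associated with successive quantization [9].

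The same propositions apply to Gaussian successive refinement, which has no rate loss in the limit $L\to\infty$ [20].

**Proposition VI.1.** Fix $1>\delta_1>\dots>\delta_K>0$, and require only that each prefix $M_{[k]}$ yield expected squared error at most $L\delta_k$. Put $\Delta_k=H(M_{[k]})-\frac L2\log(1/\delta_k)$. There is a quantizer with $\Delta_k\le\frac k2\log L+C$ for all $k$. Conversely, if $t\ge1$ and $\Delta_j\le t$ for all $j<k$, then
$$\Delta_k\ge\tfrac k2\log L-(k-1)\log t-C .$$
Here $C$ depends only on $K$ and the $\delta_k$.

*Proof.* Put $\delta_0=1$. Take independent $U_1,\dots,U_K$ with
$$\operatorname{Var}U_k=\operatorname{Cov}(U_0,U_k)=\delta_{k-1}-\delta_k.$$
This is the test channel of Lemma II.2 with all $\gamma_k=0$, so $r_k=\frac12\log(\delta_{k-1}/\delta_k)$. Proposition III.1, with $w_k=1$ and $\log n_k=Lr_k+\frac12\log L+1$, gives the first claim.

For the converse, use (12) with no side information and $P_j=1/\delta_j$. Then $\Delta_j\ge D_j$ by (19). Apply (13) to the first $k$ descriptions, with $\varepsilon_j=1/(kt)$ for $j<k$ and $\varepsilon_k=1/k$. The terms with $j<k$ sum to at most $1$. Hence
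$$D_k\ge\tfrac12\log L+(k-1)\log\frac{\sqrt L}{kt}-C .\qquad∎$$

In particular, if every earlier stage has logarithmic redundancy, then stage $k$ loses at least $(\frac k2-o(1))\log L$ nats.

The constants above have not been evaluated, and uniformity in $K$ or in the distortions is not claimed. For $K\ge3$, Theorem V.1 does not cover weight ratios tending to zero, or distortion constraints on intermediate sets of descriptions such as those entering the expected distortion of [7].
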